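\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xcolor,mdframed}
\usepackage[round]{natbib}
\mdfsetup{backgroundcolor=gray!10,linecolor=gray!50}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\capa}{\mathrm{cap}}

\title{Learning from Equivalence Queries by Comparing Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed model is often corrected one complaint at a time, and a complaint need not say what the right answer was. Braverman, Livni, Mansour, Moran and Nissim modeled this process as proper learning from equivalence queries against a \emph{symmetric} counterexample generator. For a finite class with Littlestone dimension $d$ and $k$ labels, they proved tight bounds of $\Theta(d)$ expected queries under full information and $\Theta(dk\log k)$ under bandit feedback.

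We give a short, self-contained proof of both theorems. The main simplification is in the hardest part, the bandit upper bound. However the learner ranks the labels, symmetry lets it arrange that half of the time the refuted label ranks at least as high as the true one. It therefore suffices to rank labels by weight, and to hand the weight of the refuted label to the labels that are no heavier. One inequality then gives a bound of $8dk\ln(2k)+1$ queries. The two lower bounds follow from linearity of expectation and from counting transcripts.
\end{abstract}

\section{Introduction}

In many learning systems, feedback comes from the failures of the model currently in use. The learner releases a model, is shown an input on which it errs, and releases another. The equivalence-query model of \citet{Ang88} isolates this loop.

\begin{mdframed}
\begin{center}\textbf{Learning from Equivalence Queries}\end{center}
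A target $c$ is hidden in a known class $\cH\subseteq\cY^{\cX}$. In round $t=1,2,\ldots$:
\begin{itemize}
\item The learner submits a query $h_t\in\cH$.
\item If the query is accepted, the interaction ends. A query equal to $c$ must be accepted.
\item Otherwise, the learner is shown an instance $x_t$ with $h_t(x_t)\ne c(x_t)$, and the label $c(x_t)$.
\end{itemize}
\end{mdframed}

With worst-case counterexamples, even singletons over $n$ points require $\Omega(n)$ queries. \citet{AD17} showed that random counterexamples reduce the cost of any finite binary class to $O(\log|\cH|)$. \citet{BLMMN26} identified a much weaker sufficient condition: the distribution of the counterexample should not change when the query and the target are exchanged.

\paragraph{Bandit Feedback.}
The same authors introduced a variant in which the learner is shown $x_t$ but not $c(x_t)$. A rejection now rules out only one label at one instance. Their upper bound for this variant is the most involved argument in their paper. It keeps a distribution over label sequences, each of which runs the Standard Optimal Algorithm. It rewards these sequences according to ratios of label masses, smooths and normalizes the result, and solves a game whose payoff is the change in a logarithmic potential. The value of that game is estimated by a case analysis.

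\paragraph{Overview of our contributions.}
We separate the game from the weights. Our game asks only which of two labels has the higher score, and it is the same game in both feedback models. The weights enter through a deterministic argument in which every surviving weight is either left alone or multiplied by $k/(k-1)$. In particular, the weight of the target never decreases, so there are no losses to balance against its gains. The ratios, the smoothing, the normalization and the case analysis all disappear.

For the lower bounds we keep the constructions of \citet{BLMMN26} and replace their analyses. Linearity of expectation takes the place of a stopping-time argument, and a count of transcripts takes the place of a mutual-information calculation. The full-information upper bound was already short. We recover it as an immediate case of the same game, and claim no new idea there. The only result we use without proof is the minimax theorem for finite matrices.

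\paragraph{Organization of the paper.}
Section~\ref{sec:results} gives the definitions and theorems, Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:related} discusses their sources. Appendices~\ref{app:full} and~\ref{app:bandit} contain the complete proofs. Appendix~\ref{app:scope} treats two side questions about the scope of the theorems.

\section{Main Results}\label{sec:results}

\subsection{Symmetric Counterexample Generators}

A \emph{counterexample generator} assigns to every history $h_1,\ldots,h_{t-1}$ and every pair $h\ne c$ a distribution $\CE(h,c\mid h_1,\ldots,h_{t-1})$ on $\{x:h(x)\ne c(x)\}$. Given the past, the query $h$ and the target $c$, the counterexample is drawn from this distribution.\footnote{The disagreement sets are assumed measurable. The events in our upper bounds depend on $x$ only through the partition that $x$ induces on the finite class $\cH$.}

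\begin{definition}[Symmetric generators; \citealp{BLMMN26}]
A generator is \emph{symmetric} if $\CE(h,c\mid h_1,\ldots,h_{t-1})=\CE(c,h\mid h_1,\ldots,h_{t-1})$ for all histories and all $h\ne c$. A \emph{symmetric adversary} is one that uses such a generator.
\end{definition}

For example, the generator may return the first disagreement in some order on $\cX$, or sample from a distribution on $\cX$ conditioned on disagreement. As in \citet{BLMMN26}, the learner knows the generator.

Accepting a query other than the target only cuts the interaction short, so we assume throughout that this never happens. If a generator has ``accept'' as a possible output for $h\ne c$, replace that output by a point of disagreement fixed for the unordered pair $\{h,c\}$. This preserves symmetry.

\subsection{Statement of Results}

\begin{definition}[Littlestone dimension]
Consider a complete binary tree in which each internal node carries an instance and its two outgoing edges carry distinct labels. A hypothesis \emph{reaches} a node if it agrees with every instance--label pair on the way from the root to that node. A class $V$ \emph{shatters} the tree if every leaf is reached by a member of $V$. The largest depth of a shattered tree is $\Ldim(V)$, and $\Ldim(\emptyset)=-\infty$.
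\end{definition}

Let $T$ denote the total number of queries. The following are the two theorems of \citet{BLMMN26}, with explicit constants.

\begin{mdframed}
\begin{theorem}[Full information]\label{thm:full}
Let $\cH$ be finite with $\Ldim(\cH)=d$. Against every symmetric adversary, some learner achieves $\E[T]\le 2d+1$ for all targets.

Conversely, for every such $\cH$ there is a symmetric adversary against which every learner has $\E[T]\ge d/2+1$ for some target.
\end{theorem}
\end{mdframed}

For random counterexamples and binary labels, bounds in terms of $\log|\cH|$ are due to \citet{AD17} and \citet{Bha21}, and a bound in terms of $d$ is due to \citet{CFR24}.

\begin{mdframed}
\begin{theorem}[Bandit feedback]\label{thm:bandit}
Let $\cH$ be finite with $\Ldim(\cH)=d$, and let $|\cY|=k\ge2$. Against every symmetric adversary, some learner with bandit feedback achieves $\E[T]\le 8dk\ln(2k)+1$ for all targets.

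Conversely, for all $d,k\ge2$ there are a finite class with $k$ labels and Littlestone dimension $d$, and a symmetric adversary, against which every learner with bandit feedback has $\E[T]\ge dk\ln k/128$ for some target.
\end{theorem}
\end{mdframed}

\paragraph{Dimension one.}
The original lower bound is stated for all $d$. If the dimension need only be $O(d)$, then our class of dimension two covers $d=1$. If it must be exactly $d$, then the restriction $d\ge2$ is necessary, since the worst-case complexity in dimension one is $\Theta(k)$ (Appendix~\ref{app:one}).

\paragraph{Adaptive adversaries.}
\citet{BLMMN26} also define a full-information protocol in which the target may be reselected between rounds. Our proof covers it without change. Under bandit feedback the target has to stay fixed, as it does in Theorem~\ref{thm:bandit} (Appendix~\ref{app:adaptive}).

\paragraph{Future Research.}
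We leave open their question of whether the bandit Littlestone dimension governs the bandit query complexity. Lemma~\ref{lem:compare} allows arbitrary scores, so an upper bound of that kind might require only a better choice of scores.

\section{Proof Overview}\label{sec:overview}

\subsection{Upper Bounds}

Let $V$ be the \emph{version space}, the set of hypotheses consistent with the feedback so far. For $U\subseteq\cH$ write $U_{x\to y}=\{f\in U:f(x)=y\}$. Before each round, the learner chooses a \emph{score} $s(x,y)$ for every instance $x$ and label $y$. Call the round \emph{good} if the query $h$ is rejected with a counterexample $x$ such that
\begin{equation}\label{eq:good}
s(x,h(x))\ \ge\ s(x,c(x)).
\end{equation}
Let $N=T-1$ be the number of rejections and $G$ the number of good rounds. Exchanging $h$ and $c$ reverses~\eqref{eq:good} and preserves the distribution of $x$. By the minimax theorem, the learner can therefore ensure $\E[N]\le2\E[G]$, whatever the scores are. It remains to choose scores that allow few good rounds.

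\subsubsection{Full Information}

Take $s(x,y)=\Ldim(V_{x\to y})$. At most one label retains the full dimension of $V$, and in a good round the true label cannot be that one. Hence $G\le d$.

\subsubsection{Bandit Feedback}

We first bound $G$ in terms of $|\cH|$. Give every hypothesis weight $1$, and let $s(x,y)$ be the total weight of $V_{x\to y}$. When the label $a=h(x)$ is refuted, delete $V_{x\to a}$. For every other label $y$ with $s(x,y)\le s(x,a)$, multiply the weights in $V_{x\to y}$ by $k/(k-1)$.

At most $k-1$ labels gain weight, and each gains at most $s(x,a)/(k-1)$. The deleted weight pays for all of them, so the total never exceeds $|\cH|$. The target gains exactly in the good rounds. Thus $(k/(k-1))^G\le|\cH|$, and $G\le k\ln|\cH|$.

\paragraph{General case.}
Group together the hypotheses that agree on all counterexamples so far, and count a group $U$ as if it had $(4k^2)^{\Ldim(U)}$ members. This count is almost additive: splitting a group by the label of an instance increases it by a factor of at most $1+1/(4k)$. The same argument now gives $G\le 2dk\ln(2k)+N/4$, and the last term is absorbed because $\E[G]\ge\E[N]/2$.

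\subsection{Lower Bounds}

\paragraph{Full Information.}
The target follows a random path in a shattered tree, and each query is answered at the node where it leaves that path. The first query to reach a given node of the path knows nothing about the next turn. Each level therefore causes a rejection with probability at least $1/2$.

\paragraph{Bandit Feedback.}
Distinct linear functionals on $\mathbb{F}_q^d$ disagree on a $1-1/q$ fraction of the points. With uniform counterexamples, any given sequence of $t$ points is therefore at most $(1-1/q)^{-t}$ times as likely as under uniform sampling from the whole space. Until this factor becomes a constant power of $q^d$, the learner is unlikely to guess the target.

\section{Additional Related Work}\label{sec:related}

The closest work is \citet{BLMMN26}. From it we take the combination of symmetry with the minimax theorem, and both hard instances. The idea of passing the weight of a refuted label to the other labels, favoring the light ones, is also theirs. Lemma~\ref{lem:compare} is their full-information minimax argument, stated for arbitrary scores. What we add is the threshold update, which makes that lemma sufficient under bandit feedback, and the shorter analyses of the lower bounds.

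Splitting weighted version spaces over the possible labels goes back to \citet{AL99}. Our way of counting a group is, up to the base of the exponent, the capacity $k^{2\Ldim(U)}$ of \citet{DH13}. Those online learners choose which label to test after seeing the instance, which a proper equivalence query cannot do. The distribution in Lemma~\ref{lem:compare} is analogous to a maximal lottery in social choice \citep{Fis84}. The level-by-level count along a random path adapts the standard lower bound for randomized online learners \citep{BPS09}. Linear functionals were used for bandit mistake bounds by \citet{Long20} and \citet{Gen21}.

\begin{thebibliography}{99}
\small
\bibitem[Angluin(1988)]{Ang88}
D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2(4):319--342, 1988.

\bibitem[Angluin and Dohrn(2017)]{AD17}
D.~Angluin and T.~Dohrn. The power of random counterexamples. In \emph{ALT}, 2017.

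\bibitem[Auer and Long(1999)]{AL99}
P.~Auer and P.~M. Long. Structural results about on-line learning models with and without queries. \emph{Machine Learning}, 36(3):147--181, 1999.

\bibitem[Ben-David et~al.(2009)]{BPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[Bhatia(2021)]{Bha21}
J.~Bhatia. Simple and fast algorithms for interactive machine learning with random counter-examples. \emph{JMLR}, 22, 2021. arXiv:1810.00506.

\bibitem[Braverman et~al.(2026)]{BLMMN26}
M.~Braverman, R.~Livni, Y.~Mansour, S.~Moran, and K.~Nissim. Learning from equivalence queries, revisited. In \emph{COLT}, PMLR 336:808--836, 2026. arXiv:2604.04535.

\bibitem[Chase et~al.(2024)]{CFR24}
H.~Chase, J.~Freitag, and L.~Reyzin. Applications of Littlestone dimension to query learning and to compression. In \emph{MFCS}, 2024. arXiv:2310.04812.

\bibitem[Daniely and Helbertal(2013)]{DH13}
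A.~Daniely and T.~Helbertal. The price of bandit information in multiclass online classification. In \emph{COLT}, 2013. arXiv:1302.1043.

\bibitem[Fishburn(1984)]{Fis84}
P.~C. Fishburn. Probabilistic social choice based on simple voting comparisons. \emph{Review of Economic Studies}, 51(4):683--692, 1984.

\bibitem[Geneson(2021)]{Gen21}
J.~Geneson. A note on the price of bandit feedback for mistake-bounded online learning. arXiv:2101.06891, 2021.

\bibitem[Littlestone(1988)]{Lit88}
N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2(4):285--318, 1988.

\bibitem[Long(2020)]{Long20}
P.~M. Long. New bounds on the price of bandit feedback for mistake-bounded online multiclass learning. \emph{Theoretical Computer Science}, 808, 2020.

\bibitem[von Neumann(1928)]{vN28}
J.~von Neumann. Zur Theorie der Gesellschaftsspiele. \emph{Mathematische Annalen}, 100:295--320, 1928.
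\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:full}}\label{app:full}

\subsection{Upper Bound}

We use two classical facts.

\begin{fact}\label{fact:minimax}
If $M$ is a finite real matrix with $M^\top=-M$, then there is a probability vector $p$ such that all entries of $p^\top M$ are nonnegative.
\end{fact}

Indeed, the minimax theorem \citep{vN28} says that $\max_p\min_q p^\top Mq=\min_q\max_p p^\top Mq$ over probability vectors. The right side is nonnegative because $q^\top Mq=0$.

\begin{fact}[\citealp{Lit88}]\label{fact:ldim}
For every nonempty $U\subseteq\cH$ and every $x$, all labels $y$ but at most one satisfy $\Ldim(U_{x\to y})\le\Ldim(U)-1$.
\end{fact}

Otherwise, two shattered trees of depth $\Ldim(U)$ could be joined under a root carrying $x$, and $U$ would shatter a deeper tree.

The next lemma holds under either type of feedback. Recall that good rounds are defined by~\eqref{eq:good}.

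\begin{lemma}[Comparison lemma]\label{lem:compare}
Suppose that before each round the learner chooses scores $s(x,y)\in[-\infty,\infty)$ as any function of what it has seen. Against a symmetric adversary, it can draw its query from the version space $V$ so that, given the past, for every target $c\in V$,
\[
\Pr[\text{the round is good}]\ \ge\ \tfrac12\Pr[\text{the query is rejected}].
\]
If it does so in every round, then $N<|\cH|$ and $\E[N]\le2\E[G]$.
\end{lemma}

\begin{proof}
Fix the past. For $h,c\in V$, let $g(h,c)$ be the probability that the round is good when the query is $h$ and the target is $c$. For $h\ne c$, exchanging the two preserves the distribution of $x$ and reverses~\eqref{eq:good}, so $g(h,c)+g(c,h)\ge1$. The learner draws $h$ from the distribution $p$ that Fact~\ref{fact:minimax} gives for the matrix $g(h,c)-g(c,h)$. Then, for every $c\in V$,
\[
2\,\E_{h\sim p}[g(h,c)]\ \ge\ \E_{h\sim p}[g(h,c)+g(c,h)]\ \ge\ \Pr_{h\sim p}[h\ne c].
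\]
Taking expectations and summing over the rounds gives $\E[N]\le2\E[G]$. A rejected query leaves the version space and the target never does, so $N<|\cH|$.
\end{proof}

\paragraph{Bounding the number of rounds.}
Apply the lemma with $s(x,y)=\Ldim(V_{x\to y})$. In a good round, the new version space $V_{x\to c(x)}$ has dimension at most that of $V_{x\to h(x)}$. Since $h(x)\ne c(x)$, Fact~\ref{fact:ldim} shows that its dimension is less than $\Ldim(V)$. Hence $G\le d$ and $\E[T]\le2d+1$.\qed

\subsection{Lower Bound}

\paragraph{Definition of the adversary.}
Fix a shattered tree of depth $d$. Given $h\ne c$, consider the deepest node that both reach. If it is internal and they disagree on its instance, return that instance. Otherwise return a point of disagreement fixed in advance for the unordered pair $\{h,c\}$. This generator is symmetric.

For each leaf, fix a hypothesis that reaches it. Choose a path $v_0,\ldots,v_d$ from the root by $d$ fair coin flips, and let $c$ be the hypothesis of the leaf $v_d$.

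\paragraph{Counting the rejections.}
Fix the learner's random bits. We may assume that it terminates on all $2^d$ targets, since otherwise $\E[T]=\infty$. For $0\le i<d$, consider the first query that reaches $v_i$. It exists because the last query is $c$. Each earlier query leaves the path at some $v_j$ with $j<i$, and is answered by the instance of $v_j$ and the label of the edge $v_jv_{j+1}$. The first query to reach $v_i$ is therefore determined by the first $i$ flips. It reaches at most one child of $v_i$, so with probability at least $1/2$ it leaves the path at $v_i$ and is rejected.

Queries that leave the path at different nodes are distinct, so $\E[N]\ge d/2$. Averaging over the learner's bits, some fixed target has $\E[T]\ge d/2+1$.\qed

\section{Proof of Theorem~\ref{thm:bandit}}\label{app:bandit}

\subsection{Upper Bound}

Define the \emph{capacity} of $U\subseteq\cH$ by $\capa(U)=(4k^2)^{\Ldim(U)}$, so that $\capa(\emptyset)=0$. By Fact~\ref{fact:ldim}, for every $x$,
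\begin{equation}\label{eq:split}
\sum_{y\in\cY}\capa(U_{x\to y})\ \le\ \Bigl(1+\frac{k-1}{4k^2}\Bigr)\capa(U)\ \le\ e^{1/(4k)}\,\capa(U).
\end{equation}

\begin{mdframed}
\textbf{Algorithm: Bandit Feedback}

\smallskip\noindent
Maintain a partition of the version space into cells $U$ with weights $w(U)$. Start with the single cell $\cH$, of weight $1$. In each round:
\begin{enumerate}
\item Set $s(x,y)=\sum_U w(U)\,\capa(U_{x\to y})$, and draw a query $h$ as in Lemma~\ref{lem:compare}.
\item If $h$ is rejected with counterexample $x$, let $a=h(x)$. Replace each cell $U$ by its nonempty pieces $U_{x\to y}$ with $y\ne a$.
\item Give the piece $U_{x\to y}$ weight $\frac{k}{k-1}\,w(U)$ if $s(x,y)\le s(x,a)$, and weight $w(U)$ otherwise.
\end{enumerate}
\end{mdframed}

\paragraph{Bounding the number of rounds.}
Let $W=\sum_U w(U)\,\capa(U)$. Initially $W=(2k)^{2d}$. After a rejection, its new value is
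\[
\sum_{y\ne a}s(x,y)\ +\ \frac1{k-1}\sum_{\substack{y\ne a\\ s(x,y)\le s(x,a)}}s(x,y)
\ \le\ \sum_{y\in\cY}s(x,y)\ \le\ e^{1/(4k)}\,W.
\]
The first inequality holds because the second sum has at most $k-1$ terms, each at most $s(x,a)$. The second inequality is~\eqref{eq:split}, summed over the weighted cells.

The target always lies in some cell. That cell has capacity at least $1$, and its weight is multiplied by $k/(k-1)\ge e^{1/k}$ exactly in the good rounds. Thus, at the end of every run,
\[
e^{G/k}\ \le\ W\ \le\ (2k)^{2d}\,e^{N/(4k)},
\qquad\text{and so}\qquad
G\ \le\ 2dk\ln(2k)+\frac N4 .
\]
Lemma~\ref{lem:compare} now gives $\E[N]\le2\E[G]\le4dk\ln(2k)+\E[N]/2$. Since $\E[N]$ is finite, $\E[N]\le8dk\ln(2k)$.\qed

\subsection{Lower Bound}

\paragraph{Definition of the adversary.}
Let $q$ be the largest power of two with $q\le k$, and identify $\mathbb{F}_q$ with a subset of $\cY$. Let $\cH$ consist of the $q^d$ linear functionals on $\cX=\mathbb{F}_q^d$. Their values on the standard basis are arbitrary, so $\Ldim(\cH)\ge d$. An instance that splits an affine space of functionals splits it into affine spaces of dimension one less, so $\Ldim(\cH)\le d$.

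The target is uniform in $\cH$. The counterexample is uniform among the $q^d-q^{d-1}$ points where the query and the target disagree. This generator is symmetric.

\paragraph{Counting transcripts.}
Fix the learner's random bits, and let $r=q/(q-1)$. Each sequence $x_1,\ldots,x_{t-1}$ of counterexamples determines the query $h_t$. To stop in round $t$ after this sequence, the target must be that one hypothesis, and the generator must produce those $t-1$ points. Summing over all sequences,
\[
\Pr[T=t]\ \le\ q^{d(t-1)}\cdot q^{-d}\cdot\bigl(q^d-q^{d-1}\bigr)^{-(t-1)}\ =\ q^{-d}\,r^{t-1}.
\]
Let $n=\frac12(d-1)(q-1)\ln q$. Since $r=1+1/(q-1)$ and $d,q\ge2$,
\[
\Pr[T\le n]\ \le\ q^{-d}\,\frac{r^n}{r-1}\ \le\ q^{1-d}\,e^{n/(q-1)}\ =\ q^{-(d-1)/2}\ <\ \frac34 .
\]
Hence $\E[T]\ge n/4$. Averaging over the learner's bits, the same bound holds for some fixed target. Finally, $d-1\ge d/2$, $q-1\ge k/4$ and $q^2\ge k$, so $n/4\ge dk\ln k/128$.\qed

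\section{Dimension One and Adaptive Adversaries}\label{app:scope}

Nothing in this appendix is needed for the two theorems.

\subsection{Dimension One}\label{app:one}

If $\Ldim(\cH)=1$, then $2(k+1)$ expected queries suffice under bandit feedback. The learner works in phases. It first makes one query as in Lemma~\ref{lem:compare}, with $s(x,y)=\Ldim(\cH_{x\to y})$. On receiving a counterexample $x$, it queries every $f$ with $\cH_{x\to f(x)}=\{f\}$. There are at most $k$ of these. If the first round was good, then $\Ldim(\cH_{x\to c(x)})=0$ by Fact~\ref{fact:ldim}, so $c$ is among them. Each phase thus uses at most $k+1$ queries and succeeds with probability at least $1/2$.

In the other direction, the $k$ functions on a one-point domain require $(k+1)/2$ expected queries for a uniform target.

\subsection{Adaptive Adversaries}\label{app:adaptive}

Suppose that before each round the adversary may choose a new target from the version space. Under full information, the bound $2d+1$ still holds. The guarantee of Lemma~\ref{lem:compare} applies to all $c\in V$ at once, and the proof that $G\le d$ follows only the version space.

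Under bandit feedback, reselection can force $2^{d-2}$ expected queries with three labels. Let the domain consist of $n=2^{d-1}$ blocks of $d$ points each. A hypothesis takes arbitrary values in $\{1,2\}$ on one block and is $0$ elsewhere. The hypotheses of one block shatter a tree of depth $d$. In any shattered tree, some edge at the root carries a nonzero label, and only $2^{d-1}$ hypotheses follow it. So the Littlestone dimension is exactly $d$.

In round $t\le n$, let $B$ be the first block used by no earlier query. The generator returns the first disagreement in an order on the domain that puts $B$ last, and is therefore symmetric. The adversary draws the target uniformly from the $2^d$ hypotheses of $B$. After round $n$, the order and the target stay fixed.

In the first $n$ rounds, every counterexample lies in the block of the query. It excludes only a nonzero label there, so all hypotheses of unused blocks remain consistent, and the reselection is legal. Each of these rounds ends the interaction with probability at most $2^{-d}$. Hence $\Pr[T>n]\ge1/2$, and $\E[T]\ge2^{d-2}$.

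\end{document}
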